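\documentclass[11pt]{article}

\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal O}
\newcommand{\tU}{\widetilde U}
\newcommand{\tV}{\widetilde V}
\newcommand{\Etgt}{\mathcal E_{\mathrm{tgt}}}
\newcommand{\Esrc}{\mathcal E_{\mathrm{src}}}
\newcommand{\Eanc}{\mathcal E_{\mathrm{anc}}}
\newcommand{\eopt}{\varepsilon_{\mathrm{opt}}}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Transfer Denoising Bound\\ for Low-Rank Plus Sparse Matrices}
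\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the deterministic bound of Chen, Chai, Liu and Yan for transfer denoising of low-rank plus sparse matrices.
The original proof imports a separation lemma of Chai and Fan, itself proved in several stages using linear programming, and builds a comparison point by a perturbation argument.
We replace the first step by a projector identity and the second by a dimension count.
The resulting theorem is also stronger.
It needs no source-accuracy or full-rank assumption, covers approximate anchoring, and raises the admissible number of sparse edits from order $\min\{p,q\}/(\mu^2r^3)$ to order $\min\{p,q\}/(\mu^2r)$, which cannot be improved in general.

\medskip\noindent\textbf{Keywords:} Transfer learning; low-rank-plus-sparse matrix estimation; incoherence; separation lemma; deterministic error bounds.
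\end{abstract}

\section{Introduction}\label{sec:intro}

A matrix that has been estimated well on one set of coordinates can help in estimating a larger matrix that shares its structure.
\citet{chen2026transfer} make this precise for low-rank plus sparse matrices.
Their estimator keeps the estimated source subspaces and sparse component as \emph{anchors}, and adds a few directions and a few edits.
Their main result, Theorem~4.1 of that paper, bounds its error for every noise matrix.
The full spectral norm of the noise is charged only to the added directions.

This paper gives \textbf{an elementary proof of that theorem at full strength}.
The proof uses orthogonal projections, the singular value decomposition, and the Cauchy--Schwarz inequality.
It invokes no lemma from the literature.

\textbf{Novelty and technical challenges.}
A constrained least-squares estimator is analyzed by comparing it with a feasible point near the truth.
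Two obstacles arise here, and they account for most of the only earlier proof we know.

First, the low-rank and sparse errors might cancel.
To exclude this, one must show that a difference $L_1-L_2$ of incoherent matrices has no dominant entry, although the difference need not be incoherent.
\citet{chen2026transfer} pad the matrices to square shape and cite the separation lemma of \citet{chai2025structured}.
We observe that if $P$ projects onto the column space of $L_1$ and $Q$ onto the row space of $L_2$, then
\[
(I-P)(L_1-L_2)(I-Q)=0 .
\]
The entrywise bound follows from this identity by Cauchy--Schwarz, and singular values play no role.

Second, the truth is generally infeasible, because the anchors are estimated.
\citet{chen2026transfer} append the population innovation directions to the estimated anchors.
The resulting frames are not orthonormal, so they must be aligned, shown to be well conditioned, and renormalized.
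We append \emph{directions of the true subspace that are already orthogonal to the anchors}.
A dimension count shows that there are always enough of them.
The comparison point is then an orthogonal projection of the truth.

\textbf{Contributions.}
$\bullet$ We prove the transfer bound from first principles, with an explicit constant and fewer assumptions.

$\bullet$ We prove the separation lemma in a few lines, with linear instead of cubic dependence on the rank.

$\bullet$ We deduce the source-error and approximate-anchoring bounds from the same theorem, without their proximity conditions.

\subsection{Related Work and Our Distinction}

\textbf{Anchored Transfer.}
The model, the estimator, and the form of the bound are due to \citet{chen2026transfer}.
We also keep their overall plan: a feasible comparison point, separation, noise control, and a basic inequality.
Our noise estimate is their Lemma~B.3 with two blocks in place of four, and the concluding computation is essentially theirs.
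Our contribution is the replacement of their Lemmas~B.1 and~B.2, together with the external result on which the latter rests.

\textbf{Separation of Incoherent Matrices.}
\citet{agarwal2012noisy} control the interaction of low-rank and sparse errors through a spikiness condition, which leaves an additive error term.
\citet{chai2025structured} avoid this term by proving, in our notation, that a difference $D$ of two incoherent $p\times p$ matrices of rank $r$ satisfies $\|D\|_{\max}^2\le C\mu^2r^3p^{-1}\|D\|_F^2$.
They first treat equal singular values and then reach the general case by linear programming.
Examples in their supplement show that the factor can be as large as $\mu^2r/(2p)$.
Lemma~\ref{lem:separation} gives the factor $2\mu^2r/p$ and so closes this gap up to a constant.

\textbf{Tangent Spaces and Principal Angles.}
Our tools are classical.
The matrices $D$ with $(I-P)D(I-Q)=0$ form a tangent space of the kind used in matrix completion and rank--sparsity decomposition \citep{candes2009exact,chandrasekaran2011rank,hsu2011robust}.
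The entrywise estimate we use on this space is that of \citet{candes2009exact}.
In those works, $P$ and $Q$ come from one matrix.
Taking them from two matrices is the projector form of the familiar identity
$X_1Y_1^\top-X_2Y_2^\top=X_1(Y_1-Y_2)^\top+(X_1-X_2)Y_2^\top$.
Our observation is that this choice turns the classical estimate into the separation lemma.
We also use the standard symmetry of the $\sin\Theta$ distance \citep{stewart1990matrix}.

\section{Problem Setup and Transfer Model}\label{sec:model}

We use the model of \citet{chen2026transfer} and drop the index of the target task.
Thus $p,q,r,d,s$ stand for their $p_2,q_2,r_2,\delta_{r,2},\delta_{s,2}$, and $r=r_1+d$.
Let $\cO_{n,k}$ be the set of real $n\times k$ matrices with orthonormal columns.
Let $B(\cdot)$ pad a source matrix or factor with zeros to the target dimensions.

\textbf{Source and target.}
The source parameter is $L^{(1)}+S^{(1)}\in\mathbb R^{p_1\times q_1}$, where $L^{(1)}=U^{(1)}\Sigma^{(1)}V^{(1)\top}$ is a rank-$r_1$ singular value decomposition.
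Put $U_0=B(U^{(1)})$ and $V_0=B(V^{(1)})$.
With $p\ge p_1$ and $q\ge q_1$, the target observation is $Y=L+S+W\in\mathbb R^{p\times q}$, where $W$ is arbitrary and
\[
L=UAV^\top,\qquad S=B(S^{(1)})+\Delta_S,\qquad \|\Delta_S\|_0\le s .
\]
Here $U\in\cO_{p,r}$, $V\in\cO_{q,r}$, $A\in\mathbb R^{r\times r}$, and $\|\cdot\|_0$ counts nonzero entries.

\textbf{Inheritance.}
We say that \emph{exact inheritance} holds if $U=[U_0\ U_\Delta]$ and $V=[V_0\ V_\Delta]$.
This is part of the original model.
We assume it only where stated.

\section{Estimation Method: Anchored Least Squares}\label{sec:estimation}

Let $\widehat L^{(1)}=\widehat U^{(1)}\widehat\Sigma^{(1)}\widehat V^{(1)\top}$ and $\widehat S^{(1)}$ be the source estimates.
The anchors are
\[
\tU=B(\widehat U^{(1)})\in\cO_{p,r_1},\qquad
\tV=B(\widehat V^{(1)})\in\cO_{q,r_1},\qquad
S_0=B(\widehat S^{(1)}).
\]
Write $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row.
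A matrix belongs to $\mathcal M_\mu$ if it has a singular value decomposition, possibly with zero singular values, whose frames $Q_L\in\cO_{p,r}$ and $Q_R\in\cO_{q,r}$ satisfy
$\|Q_L\|_{2,\infty}\le\mu\sqrt{r/p}$ and $\|Q_R\|_{2,\infty}\le\mu\sqrt{r/q}$.

The feasible set $\mathcal F$ consists of the pairs $(L',S')$ with $L'\in\mathcal M_\mu$, $\|S'-S_0\|_0\le s$, and
\begin{equation}\label{eq:anchored}
L'=[\tU\ U']\,A'\,[\tV\ V']^\top
\quad\text{for some }[\tU\ U']\in\cO_{p,r},\ [\tV\ V']\in\cO_{q,r},\ A'\in\mathbb R^{r\times r}.
\end{equation}
For a tolerance $\eopt\ge0$, the estimator is any $(\widehat L,\widehat S)\in\mathcal F$ such that
\begin{equation}\label{eq:opt}
\tfrac12\|Y-\widehat L-\widehat S\|_F^2
\le\inf_{(L',S')\in\mathcal F}\tfrac12\|Y-L'-S'\|_F^2+\eopt .
\end{equation}

\section{Theoretical Guarantees}\label{sec:theory}

\textbf{Notation and regularity.}
The spectral norm is $\|\cdot\|_2$ and the largest absolute entry is $\|\cdot\|_{\max}$.
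For $X\in\cO_{n,k}$, put $P_X=XX^\top$.
Define
\[
\alpha_U=\min_{R\in\cO_{r_1,r_1}}\|U_0R-\tU\|_F,\qquad
\beta_U=\|(I-P_U)\tU\|_F,
\]
and define $\alpha_V,\beta_V$ in the same way.
The original bound uses $\alpha_U$.
The quantity $\beta_U$ counts only the part of the anchor that lies outside the target subspace.

\begin{assumption}[Row regularity and edit budget]\label{asp:main}
Let $\mu=2\mu_0$ with $\mu_0>0$.

\textbf{(i) Row regularity.}
The rows of $U$ and $\tU$ have norm at most $\mu_0\sqrt{r/p}$, and the rows of $V$ and $\tV$ have norm at most $\mu_0\sqrt{r/q}$.

\textbf{(ii) Edit budget.}
$s\le\min\{p,q\}/(16\mu^2r)$.
\end{assumption}

\textbf{Main deterministic bound.}
The error terms are
\begin{align*}
\Etgt&=r_1\|\tU^\top W\tV\|_2^2+d\|W\|_2^2+s\|W\|_{\max}^2,\\
\Esrc&=(\alpha_U^2+\alpha_V^2)\|A\|_2^2+\|\widehat S^{(1)}-S^{(1)}\|_F^2,\\
\Eanc&=(\beta_U^2+\beta_V^2)\|A\|_2^2+\|\widehat S^{(1)}-S^{(1)}\|_F^2 .
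\end{align*}

\begin{theorem}[Deterministic transfer bound]\label{thm:main}
Let Assumption~\ref{asp:main} hold and let $(\widehat L,\widehat S)\in\mathcal F$ satisfy \eqref{eq:opt}. Then
\begin{equation}\label{eq:main}
\|\widehat L-L\|_F^2+\|\widehat S-S\|_F^2\le149\,(\Etgt+\Eanc+\eopt).
\end{equation}
Under exact inheritance, $\Eanc\le\Esrc$.
\end{theorem}

The complete proof is in Appendix~\ref{app:proof}.
Theorem~4.1 of \citet{chen2026transfer} bounds the same error by a universal multiple of $\Etgt+\Esrc+\eopt$.
It assumes exact inheritance, condition~(i) with $\mu=2\mu_0$, and $s\le c\min\{p,q\}/(\mu^2r^3)$ for a sufficiently small universal $c$.
It further assumes that $\rank(L)=r$ and that the aligned source frames are within $1/2$ of the anchors in spectral norm.
Since $r\ge1$, Theorem~\ref{thm:main} implies that result with $c=1/16$, and shows that the two further assumptions can be dropped.

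\begin{corollary}[Source-error specialization]\label{cor:source}
Suppose exact inheritance holds, and let $\sigma_{r_1}>0$ be the $r_1$-th singular value of $L^{(1)}$. Then, in \eqref{eq:main},
\[
\Eanc\le\frac{2\|A\|_2^2}{\sigma_{r_1}^2}\|\widehat L^{(1)}-L^{(1)}\|_F^2+\|\widehat S^{(1)}-S^{(1)}\|_F^2 .
\]
\end{corollary}

This gives the error bound of Corollary~4.2 in \citet{chen2026transfer} without Wedin's theorem and without the condition $\|\widehat L^{(1)}-L^{(1)}\|_2\le\sigma_{r_1}/2$.

\textbf{Approximate anchoring.}
Since \eqref{eq:main} does not assume inheritance, it also covers a mismatch between the source and target subspaces.

\begin{corollary}[Robust transfer bound]\label{cor:robust}
Suppose $U=[U_a\ U_\Delta]$ and $V=[V_a\ V_\Delta]$, where
$\|U_0R_U-U_a\|_F\le\epsilon_U$ and $\|V_0R_V-V_a\|_F\le\epsilon_V$ for some $R_U,R_V\in\cO_{r_1,r_1}$.
Then, in \eqref{eq:main},
\[
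\Eanc\le2\Esrc+2(\epsilon_U^2+\epsilon_V^2)\|A\|_2^2 .
\]
\end{corollary}

This recovers Theorem~C.1 of \citet{chen2026transfer} without its combined proximity condition.

\textbf{Quantitative comparison.}
Assumption~\ref{asp:main}(ii) enlarges the original edit budget by a factor of order $r^2$.
The next example shows that only its constant can be improved.
It adapts to the anchored model the device of \citet{chai2025structured} of altering a singular vector in very few coordinates.

\begin{remark}[Sharpness of the edit budget]\label{rem:sharp}
Let $d,m\ge1$ and $p=q\ge rm$.
Let the columns of $U=V$ be the normalized indicators of the first $r$ consecutive blocks of $m$ coordinates.
Take the first $r_1$ columns as both the embedded source frames and the anchors.
Set $A=I$, $\widehat S^{(1)}=S^{(1)}$, and $\Delta_S=W=0$.
Then condition~(i) holds with $\mu_0^2=p/(rm)$, and $\Etgt=\Eanc=\Esrc=0$.

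Obtain $U^-$ from $U$ by changing the sign of one nonzero entry in the last column, and put $\widehat L=U^-V^\top$.
The matrix $L-\widehat L$ has exactly $m$ nonzero entries.
For $s=m=4p/(\mu^2r)$, the pair $(\widehat L,\,S_0+L-\widehat L)$ is therefore feasible and has zero loss, yet $\widehat L\ne L$.
So the theorem fails if $1/16$ is replaced by $4$ in condition~(ii), whatever constant is used in \eqref{eq:main}.
\end{remark}

\section{Conclusion}

The anchored transfer bound rests on two facts of linear algebra.
The target subspace always contains $d$ orthonormal directions orthogonal to the anchor.
A difference of two low-rank matrices vanishes once the column space of one and the row space of the other are projected out.
These facts shorten the proof and weaken its hypotheses.
As in the original work, the guarantee concerns approximate minimizers of the constrained problem, and makes no claim about the convergence of alternating projections.

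\begin{thebibliography}{7}

\bibitem[Agarwal et~al.(2012)]{agarwal2012noisy}
A.~Agarwal, S.~Negahban, and M.~J. Wainwright.
Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions.
\emph{Annals of Statistics}, 40(2):1171--1197, 2012.

\bibitem[Cand\`es and Recht(2009)]{candes2009exact}
E.~J. Cand\`es and B.~Recht.
Exact matrix completion via convex optimization.
\emph{Foundations of Computational Mathematics}, 9(6):717--772, 2009.

\bibitem[Chai and Fan(2024)]{chai2025structured}
J.~Chai and J.~Fan.
Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel.
arXiv:2401.02520, 2024.

\bibitem[Chandrasekaran et~al.(2011)]{chandrasekaran2011rank}
V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky.
Rank-sparsity incoherence for matrix decomposition.
\emph{SIAM Journal on Optimization}, 21(2):572--596, 2011.

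\bibitem[Chen et~al.(2026)]{chen2026transfer}
E.~Chen, J.~Chai, X.~Liu, and Y.~Yan.
Transfer denoising of low-rank plus sparse matrices under ambient and rank growth.
arXiv:2601.21873, 2026.

\bibitem[Hsu et~al.(2011)]{hsu2011robust}
D.~Hsu, S.~M. Kakade, and T.~Zhang.
Robust matrix decomposition with sparse corruptions.
\emph{IEEE Transactions on Information Theory}, 57(11):7221--7234, 2011.

\bibitem[Stewart and Sun(1990)]{stewart1990matrix}
G.~W. Stewart and J.-G. Sun.
\emph{Matrix Perturbation Theory}.
Academic Press, 1990.

\end{thebibliography}

\clearpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We use two identities.
For $X,X'\in\cO_{n,k}$, Pythagoras' theorem gives
\begin{equation}\label{eq:symmetry}
\|(I-P_X)X'\|_F^2=k-\|X^\top X'\|_F^2=\|(I-P_{X'})X\|_F^2 .
\end{equation}
For orthogonal projectors $P,Q$ and any matrix $M$,
\begin{equation}\label{eq:split}
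M-PMQ=(I-P)M+PM(I-Q),
\end{equation}
and the two terms on the right are orthogonal in the trace inner product $\langle\cdot,\cdot\rangle$.

\begin{lemma}[Comparison point]\label{lem:comparison}
Under Assumption~\ref{asp:main}(i), some $(L^\circ,S^\circ)\in\mathcal F$ satisfies
\[
\|L-L^\circ\|_F^2+\|S-S^\circ\|_F^2\le\Eanc .
\]
\end{lemma}

\begin{proof}
The $r_1\times r$ matrix $\tU^\top U$ has a kernel of dimension at least $d$.
Choose $Z\in\cO_{r,d}$ with $\tU^\top UZ=0$, so that $U^\circ=[\tU\ \ UZ]\in\cO_{p,r}$.
Each row of $UZ$ is no longer than the same row of $U$, so $\|U^\circ\|_{2,\infty}^2\le2\mu_0^2r/p\le\mu^2r/p$.
By \eqref{eq:symmetry} and $(I-P_U)UZ=0$,
\[
\|(I-P_{U^\circ})U\|_F=\|(I-P_U)U^\circ\|_F=\beta_U .
\]
Construct $V^\circ$ in the same way, and set $L^\circ=P_{U^\circ}LP_{V^\circ}$ and $S^\circ=S_0+\Delta_S$.

The matrix $L^\circ$ has the form \eqref{eq:anchored} with $A'=U^{\circ\top}LV^\circ$.
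A singular value decomposition of $A'$ multiplies $U^\circ$ and $V^\circ$ on the right by orthogonal matrices, which preserves row norms.
Hence $L^\circ\in\mathcal M_\mu$ and the pair is feasible.
Finally, $S-S^\circ=B(S^{(1)}-\widehat S^{(1)})$, and \eqref{eq:split} gives
\[
\|L-L^\circ\|_F^2
\le\|(I-P_{U^\circ})UAV^\top\|_F^2+\|UAV^\top(I-P_{V^\circ})\|_F^2
\le(\beta_U^2+\beta_V^2)\|A\|_2^2 .\qedhere
\]
\end{proof}

\subsection{Separation and noise control}

\begin{lemma}[Separation]\label{lem:separation}
If $L_1,L_2\in\mathcal M_\mu$ and $D=L_1-L_2$, then
\[
\|D\|_{\max}^2\le\mu^2r\Big(\frac1p+\frac1q\Big)\|D\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $P$ project onto the span of the incoherent left frame of $L_1$, and $Q$ onto the span of the incoherent right frame of $L_2$.
For standard basis vectors, $\|Pe_i\|_2^2\le\mu^2r/p$ and $\|Qe_j\|_2^2\le\mu^2r/q$.
Since $(I-P)L_1=0$ and $L_2(I-Q)=0$, we have $(I-P)D(I-Q)=0$, that is, $D=PD+(I-P)DQ$.
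By Cauchy--Schwarz,
\[
|D_{ij}|\le\|Pe_i\|_2\,\|PD\|_F+\|Qe_j\|_2\,\|(I-P)D\|_F
\le\big(\|Pe_i\|_2^2+\|Qe_j\|_2^2\big)^{1/2}\|D\|_F .\qedhere
\]
\end{proof}

\begin{lemma}[Noise control]\label{lem:noise}
If $(D,H)$ is the difference of two pairs in $\mathcal F$, then
\[
\langle W,D+H\rangle\le2\sqrt{\Etgt}\,\big(\|D\|_F^2+\|H\|_F^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Split $D$ into the orthogonal parts $D_0=P_{\tU}DP_{\tV}$ and $D_1=D-D_0$.
For $L'$ as in \eqref{eq:anchored}, both $(I-P_{\tU})L'$ and $L'(I-P_{\tV})$ have rank at most $d$.
Hence $\rank(D_1)\le4d$ by \eqref{eq:split}.
Also $\rank(D_0)\le r_1$, $\langle W,D_0\rangle=\langle P_{\tU}WP_{\tV},D_0\rangle$, and $\|H\|_0\le2s$.
For any $M$ and $N$, expanding $M$ in its singular value decomposition gives $\langle N,M\rangle\le\sqrt{\rank(M)}\,\|N\|_2\|M\|_F$.
Therefore
\[
\langle W,D+H\rangle
\le\sqrt{r_1}\,\|\tU^\top W\tV\|_2\|D_0\|_F
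+2\sqrt d\,\|W\|_2\|D_1\|_F
+\sqrt{2s}\,\|W\|_{\max}\|H\|_F ,
\]
and Cauchy--Schwarz over the three terms gives the claim.
\end{proof}

\subsection{Deterministic bound and source specialization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(L^\circ,S^\circ)$ from Lemma~\ref{lem:comparison}, and put
\[
D=\widehat L-L^\circ,\qquad H=\widehat S-S^\circ,\qquad x=\big(\|D\|_F^2+\|H\|_F^2\big)^{1/2}.
\]
We have $\|H\|_0\le2s$, and Assumption~\ref{asp:main}(ii) gives $2s\mu^2r(1/p+1/q)\le1/4$.
By Lemma~\ref{lem:separation},
\[
|\langle D,H\rangle|\le\sqrt{2s}\,\|D\|_{\max}\|H\|_F\le\tfrac12\|D\|_F\|H\|_F\le\tfrac14x^2 .
\]
Thus $x^2/2\le\|D+H\|_F^2\le2x^2$.

Write $Y-L^\circ-S^\circ=W+E$, where $E=(L-L^\circ)+(S-S^\circ)$ satisfies $\|E\|_F^2\le2\Eanc$.
Since $(L^\circ,S^\circ)$ is feasible, \eqref{eq:opt} gives
$\tfrac12\|W+E-(D+H)\|_F^2\le\tfrac12\|W+E\|_F^2+\eopt$.
Expanding the square and applying Lemma~\ref{lem:noise}, we obtain
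\[
\tfrac14x^2\le\tfrac12\|D+H\|_F^2
\le\langle W+E,D+H\rangle+\eopt
\le2\big(\sqrt{\Etgt}+\sqrt{\Eanc}\big)x+\eopt .
\]
Hence $x\le8\sqrt{\Etgt}+8\sqrt{\Eanc}+2\sqrt{\eopt}$.
By the triangle inequality and Lemma~\ref{lem:comparison},
\[
\big(\|\widehat L-L\|_F^2+\|\widehat S-S\|_F^2\big)^{1/2}
\le x+\sqrt{\Eanc}
\le8\sqrt{\Etgt}+9\sqrt{\Eanc}+2\sqrt{\eopt}.
\]
Cauchy--Schwarz now gives \eqref{eq:main}, as $8^2+9^2+2^2=149$.

Under exact inheritance, $(I-P_U)U_0=0$.
With $R$ attaining $\alpha_U$, this gives $\beta_U=\|(I-P_U)(\tU-U_0R)\|_F\le\alpha_U$.
Likewise $\beta_V\le\alpha_V$, so $\Eanc\le\Esrc$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The span of $U$ contains that of $U_0$.
Using \eqref{eq:symmetry} and $B(L^{(1)})=U_0\Sigma^{(1)}V_0^\top$,
\[
\beta_U\le\|(I-P_{U_0})\tU\|_F=\|(I-P_{\tU})U_0\|_F
\le\sigma_{r_1}^{-1}\|(I-P_{\tU})B(L^{(1)})\|_F .
\]
Since $(I-P_{\tU})B(\widehat L^{(1)})=0$, the last norm is at most $\|\widehat L^{(1)}-L^{(1)}\|_F$.
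Transposing gives the same bound for $\beta_V$.
\end{proof}

\section{Robustness to Approximate Anchoring}\label{app:robust}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Since $(I-P_U)U_a=0$, we have $\|(I-P_U)U_0\|_F=\|(I-P_U)(U_0R_U-U_a)\|_F\le\epsilon_U$.
With $R$ attaining $\alpha_U$,
\[
\beta_U\le\|\tU-U_0R\|_F+\|(I-P_U)U_0R\|_F\le\alpha_U+\epsilon_U .
\]
Thus $\beta_U^2\le2\alpha_U^2+2\epsilon_U^2$.
The same holds for $\beta_V$, and substitution into $\Eanc$ proves the claim.
\end{proof}

\end{document}
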